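\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Mixed-Privacy Forgetting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Golatkar, Achille, Ravichandran, Polito and Soatto that bounds the information left in a linearized network after a sequence of forgetting requests. The original argument follows the minimizer of the loss from request to request, and then compares the scrubbed model with a re-trained one. We instead measure every step of training and forgetting against one fixed point, the minimizer on the data retained at the end. The theorem then follows by summing a single one-step inequality. No sensitivity lemma, re-trained model or induction on the requests is needed. The resulting bound is at most one fifth of the original one.
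\end{abstract}

\section{Introduction}

A deployed model may be asked many times to forget part of its training set. An inexpensive response is to run a few steps of stochastic gradient descent (SGD) on the data that is left and then add noise. Each response is only approximate, and the next one starts from its output. Do the errors pile up? How much can the final weights reveal about everything deleted so far?

Golatkar et al.~\cite{mixed} answer these questions for Mixed-Linear Forgetting, in which the forgettable weights minimize a regularized quadratic loss. Their main result (Theorem~1 of~\cite{mixed}, stated formally as Theorem~3) bounds the remaining information uniformly in the number of requests. Its proof uses five lemmas and a convergence theorem for SGD. It estimates how far each request moves the minimizer, shows by induction that the weights keep up, analyzes re-training separately, and combines the two analyses through an information bound from~\cite{outside}.

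In this paper we show that the moving minimizer need not be followed. Let $\uu$ minimize the loss on the data retained at the end. The retained gradients cancel at $\uu$, so $\uu$ is within $O(m^2)$ of optimal for the loss that was in use $m$ requests earlier. SGD discounts the steps taken at that time by a factor exponentially small in $m$. The effect of all requests together is therefore a series $\sum_m m^2q^m$ with $q<1$.

\medskip
\noindent This paper contributes the following.
\begin{enumerate}
\item We prove the theorem of~\cite{mixed} from one elementary lemma, for the same algorithm and the same constants, and obtain a smaller bound. The whole proof is in Appendix~\ref{app:theory}.
\item As a complement, which that proof does not use, we give an explicit value for the SGD constant left unspecified in~\cite{mixed}. With this value the bound holds for every training length (Appendix~\ref{app:additional}).
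\end{enumerate}

\section{Related Work}

\textbf{Forgetting.} The proof in~\cite{mixed} adapts the sensitivity and induction argument that Neel et al.~\cite{neel} developed for full-batch gradient descent. We know of no other proof of the theorem.

The work closest to our argument is that of Mu and Klabjan~\cite{mu}. They also avoid a sensitivity lemma, by viewing training as biased SGD on the retained loss and measuring it against the retained minimizer. Their result is an $(\varepsilon,\delta)$ guarantee for a single request that removes a sufficiently small fraction of the data. Allouah et al.~\cite{allouah} use the retained minimizer as an anchor for output perturbation, and Chourasia and Shah~\cite{chourasia} allow any reference that does not depend on the deleted record. Benarroch et al.~\cite{benarroch} treat long sequences of requests, with noise at every step and a separate certificate for each request. What we add is that one fixed reference point handles the whole sequence at once, with the dependence on all parameters claimed in~\cite{mixed}.

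\textbf{Stochastic optimization.} Our lemma combines two standard estimates. The first is the gradient-step inequality for an arbitrary comparison point, familiar from online learning with strongly convex losses~\cite{hazan}. The second bounds stochastic gradients by function values; see~\cite[Lemma~4.19]{handbook}. This second estimate also appears in~\cite{mixed}, as do the elementary bounds on minimizers and gradients in Section~\ref{sec:prelim}. We prove all of them here. The forgetting update is, up to a change of variables, one epoch of the variance-reduced method of~\cite{svrg}.

\section{Preliminaries and Notations}
\label{sec:prelim}

The dataset $\D$ has $n$ samples. Sample $i$ has a convex quadratic loss $\ell_i:\mathbb{R}^d\to[0,\infty)$ with $\ell_i(0)\le M$. Its regularized loss $\hat\ell_i(\w)=\ell_i(\w)+\frac{\mu}{2}\|\w\|^2$ has Hessian $H_i$ with spectrum in $[\mu,\beta]$, where $0<\mu<\beta$.\footnote{If $\beta=\mu$, every $\ell_i$ is constant and the weights carry no information.} We write $L_{\mathcal S}=\avg_{i\in\mathcal S}\hat\ell_i$ for the average over a nonempty set $\mathcal S$, and put
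\[
\eta=\mu/\beta^2,\qquad \gamma=1-\eta\mu=1-\mu^2/\beta^2,\qquad R=\sqrt{2M/\mu}.
\]

A quadratic $f$ whose Hessian $H$ has spectrum in $[\mu,\beta]$ satisfies $f-\min f=\frac12\nabla f^TH^{-1}\nabla f$. Hence
\begin{equation}
\label{eq:quadratic}
2\mu\,(f(\x)-\min f)\le\|\nabla f(\x)\|^2\le2\beta\,(f(\x)-\min f).
\end{equation}
The minimizer $\w^*_{\mathcal S}$ of $L_{\mathcal S}$ satisfies $\frac\mu2\|\w_{\mathcal S}^*\|^2\le L_{\mathcal S}(\w_{\mathcal S}^*)\le L_{\mathcal S}(0)\le M$. Hence
\begin{equation}
\label{eq:radius}
\|\w^*_{\mathcal S}\|\le R,\qquad \|\nabla\hat\ell_i(\x)\|=\|H_i(\x-\w^*_{\{i\}})\|\le\beta(\|\x\|+R).
\end{equation}

A step of SGD on a finite family $(f_i)$ is $\x^+=\x-\eta\g$, where $\g$ is the mean of $B$ gradients $\nabla f_i(\x)$ sampled uniformly with replacement. The \emph{gap} of the family is
\[
s=\min(\avg_i f_i)-\avg_i(\min f_i)\ge0.
\]

\section{The Forgetting Problem}
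\label{sec:problem}

We receive $K\ge1$ requests to forget disjoint sets $\D_f^1,\dots,\D_f^K\subset\D$, each of size $b$. Let $\D_k$ be the data left after $k$ requests, and let $n_k=n-kb\ge1$ and $L_k=L_{\D_k}$. If $\w_K$ denotes the final weights, the remaining information is the mutual information
\[
\I_K=\I\big(\textstyle\bigcup_{k=1}^K\D_f^k\,;\,\w_K\big).
\]
As in the bound of~\cite{outside} on which~\cite{mixed} relies, the retained data $\D_K$ is held fixed and the forgotten data is random. The forgotten sets may have any joint law. The sequence of requests is given in advance, so it is independent of the randomness of the algorithm. If $\D_K$ is also random, the same proof bounds the information conditional on $\D_K$.

\section{Forgetting Procedure}
\label{sec:procedure}

We recall the procedure of~\cite[Definitions~1 and~2]{mixed}. It consists of $K+1$ runs of SGD.

\textbf{Training.} Run $0$ starts at $0$, takes $\T$ steps on $(\hat\ell_i)_{i\in\D}$, and returns $\w_0$.

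\textbf{Sequential forgetting.} Run $k\ge1$ approximates a Newton step. It starts at $\vv=0$ and takes $\tau\ge1$ steps on the family
\[
\tilde\ell_i(\vv)=\tfrac12\vv^TH_i\vv-\vv^T\nabla L_k(\w_{k-1}),\qquad i\in\D_k.
\]
If it ends at $\vv_k$, the weights become
\[
\w_k'=\w_{k-1}-\vv_k,\qquad \w_k=\w_k'+\z_k,
\]
where $\z_k\sim\N(0,\sigma^2I)$ is fresh noise.\footnote{The variance is written $\sigma$ in the statement of Theorem~3 of~\cite{mixed}, and $\sigma^2$ in its proof and in Theorem~1. We use $\sigma^2$.}

\textbf{The SGD constant.} In~\cite{mixed}, $\sigma_\ell$ is the gap of the family given to SGD (Theorem~2 there), and one value serves for all runs. We need only that $\E s_k\le\sigma_\ell$ for $0\le k\le K$, where $s_k$ is the gap in run $k$. A value of $\sigma_\ell$ independent of $K$ always exists (Proposition~\ref{prop:constant}).

\section{Bounds on Remaining Information}

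Put $q=\gamma^\tau$. The theorem of~\cite{mixed} states that, for $0<\alpha<1/q-1$,
\begin{equation}
\label{eq:target}
\I_K\le\Gamma_\alpha:=\frac{2q\,(2+1/\alpha)\Big(\dfrac{\Delta^2}{\sigma^2}+d\Big)+\dfrac{8\sigma_\ell}{B\beta\sigma^2}}{1-(1+\alpha)q},
\qquad
\Delta:=\frac{8b\beta\sqrt{2M}}{n\mu^{3/2}}=\frac{8b\beta R}{n\mu}.
\end{equation}
Two conventions are fixed in the course of its proof: at least half of the data is retained, and $\T\ge\tau+2\log(n\mu/4b\beta)/\log(1/\gamma)$. They imply
\begin{equation}
\label{eq:conventions}
n_K\ge n/2,\qquad \gamma^{\T}\le\Big(\frac{4b\beta}{n\mu}\Big)^2.
\end{equation}
We prove the following sharper form.

\begin{theorem}[Informal]
\label{thm:informal}
Let each request remove a fraction $r=b/n$ of the data. Under~\eqref{eq:conventions},
\[
\I_K\le
\underbrace{\frac{c_1q}{(1-q)^2}\,\frac{r^2}{\sigma^2}}_{\textup{deleted data}}
+\underbrace{\frac{q\,d}{2(1-q)}}_{\textup{earlier noise}}
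+\underbrace{\frac{c_2}{B\sigma^2}}_{\textup{sampling}}
\le\frac{\Gamma_\alpha}{5}
\]
for every $0<\alpha<1/q-1$, where $c_1=48\beta^2M/\mu^3$ and $c_2=\sigma_\ell/\beta$.
\end{theorem}

\textbf{Role of $\alpha$.} In~\cite{mixed} this parameter comes from Young's inequality, which is applied whenever the reference point moves. Our reference point never moves, so $\alpha$ enters only in the comparison with~\eqref{eq:target}. For the same reason, our sampling term is not divided by $1-(1+\alpha)q$.

\textbf{Role of the conventions.} The formal statement, Theorem~\ref{thm:formal}, gives a bound for all $\T$ and $n_K$. We use~\eqref{eq:conventions} only to put that bound in the form~\eqref{eq:target}. Without a lower bound on $n_K/n$, inequality~\eqref{eq:target} is false (Appendix~\ref{app:additional}).

\section{Conclusion}

We have derived the information bound for Mixed-Linear Forgetting by treating training and all forgetting requests as one SGD trajectory, measured against one point. The argument needs that point to be independent of the sampled batches and the noise. It therefore covers a given sequence of requests, as in~\cite{mixed}, and does not address requests chosen after inspecting earlier weights.

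\begin{thebibliography}{99}
\small
\bibitem{allouah} Y.~Allouah, J.~Kazdan, R.~Guerraoui and S.~Koyejo. The utility and complexity of in- and out-of-distribution machine unlearning. In \emph{ICLR}, 2025. arXiv:2412.09119.
\bibitem{benarroch} H.~Benarroch, J.~Atif and O.~Capp\'e. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993, 2026.
\bibitem{chourasia} R.~Chourasia and N.~Shah. Forget unlearning: Towards true data-deletion in machine learning. In \emph{ICML}, 2023. arXiv:2210.08911.
\bibitem{handbook} G.~Garrigos and R.~M.~Gower. Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235, 2023.
\bibitem{mixed} A.~Golatkar, A.~Achille, A.~Ravichandran, M.~Polito and S.~Soatto. Mixed-privacy forgetting in deep networks. In \emph{CVPR}, 2021. arXiv:2012.13431.
\bibitem{outside} A.~Golatkar, A.~Achille and S.~Soatto. Forgetting outside the box: Scrubbing deep networks of information accessible from input-output observations. In \emph{ECCV}, 2020. arXiv:2003.02960.
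\bibitem{hardt} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem{hazan} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.
\bibitem{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.
\bibitem{mu} S.~Mu and D.~Klabjan. Descend or rewind? Stochastic gradient descent unlearning. arXiv:2511.15983, 2025.
\bibitem{neel} S.~Neel, A.~Roth and S.~Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. In \emph{ALT}, 2021. arXiv:2007.02923.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:theory} contains the complete proof of the main theorem. Appendix~\ref{app:additional} examines the constant $\sigma_\ell$ and the conventions~\eqref{eq:conventions}.

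\section{Theoretical Results}
\label{app:theory}

\begin{lemma}
\label{lem:step}
Let $(f_i)$ be quadratics whose Hessians have spectrum in $[\mu,\beta]$, with average $f$ and gap $s$. For all $\x,\uu\in\mathbb{R}^d$, one step of SGD from $\x$ satisfies
\[
\E\|\x^+-\uu\|^2\le\gamma\|\x-\uu\|^2+(1-\gamma)\Big[\frac{\|\nabla f(\uu)\|^2}{\mu^2}+\frac{2s}{B\beta}\Big].
\]
\end{lemma}

\begin{proof}
Subtract a common constant so that $\min f=0$. Then $\avg_i\min f_i=-s$. Since the $B$ samples are independent, \eqref{eq:quadratic} gives
\[
\E\|\g\|^2=\tfrac1B\avg_i\|\nabla f_i(\x)\|^2+\big(1-\tfrac1B\big)\|\nabla f(\x)\|^2\le2\beta\big(f(\x)+s/B\big).
\]
Therefore
\begin{align*}
\E\|\x^+-\uu\|^2&=\|\x-\uu\|^2+2\eta\langle\nabla f(\x),\uu-\x\rangle+\eta^2\E\|\g\|^2\\
&\stackrel{(a)}{\le}\gamma\|\x-\uu\|^2+2\eta\big(f(\uu)-f(\x)\big)+\eta^2\E\|\g\|^2\\
&\stackrel{(b)}{\le}\gamma\|\x-\uu\|^2+2\eta f(\uu)+2\eta^2\beta s/B,
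\end{align*}
where (a) is strong convexity, and (b) uses $\eta\beta\le1$ and $f(\x)\ge0$. Finally, $2f(\uu)\le\|\nabla f(\uu)\|^2/\mu$ by~\eqref{eq:quadratic}, and $\eta\mu=\eta^2\beta^2=1-\gamma$.
\end{proof}

\begin{theorem}[Formal]
\label{thm:formal}
In the setting of Sections~\ref{sec:prelim}--\ref{sec:procedure}, let $q=\gamma^\tau$ and $\delta=2b\beta R/(n_K\mu)$. Then
\begin{equation}
\label{eq:main}
\boxed{\;\I_K\le\frac1{2\sigma^2}\Big[\gamma^{\T}q^KR^2+\frac{q(1+q)}{(1-q)^2}\,\delta^2+\frac{q}{1-q}\,d\sigma^2+\frac{2\sigma_\ell}{B\beta}\Big].\;}
\end{equation}
If~\eqref{eq:conventions} holds, both inequalities of Theorem~\ref{thm:informal} follow. In particular, $\I_K\le\Gamma_\alpha/5$ for every $0<\alpha<1/q-1$.
\end{theorem}

\begin{proof}
\textbf{One trajectory.} In run $k\ge1$, substitute $\x=\w_{k-1}-\vv$. The run becomes SGD from $\w_{k-1}$ to $\w_k'$ on the family $f_i(\x)=L_k(\w_{k-1})+\tilde\ell_i(\w_{k-1}-\x)$. This family has Hessians $H_i$ and gap $s_k$. Its average is the second-order Taylor expansion of the quadratic $L_k$, which is $L_k$ itself. So Lemma~\ref{lem:step} applies with $f=L_k$ in every run $k=0,\dots,K$.

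\textbf{One reference point.} Let $\uu$ minimize $L_K$. The set $\D_{K-m}$ consists of $\D_K$ and $mb$ other samples. At $\uu$, the gradients from $\D_K$ sum to zero, and each of the others has norm at most $2\beta R$ by~\eqref{eq:radius}. Thus $\|\nabla L_{K-m}(\uu)\|\le2mb\beta R/n_K=m\mu\delta$. Apply Lemma~\ref{lem:step} conditionally on the data and the past, and take expectations. Every step of run $K-m$ then satisfies
\begin{equation}
\label{eq:recursion}
\E\|\x^+-\uu\|^2\le\gamma\,\E\|\x-\uu\|^2+(1-\gamma)\Big[m^2\delta^2+\frac{2\sigma_\ell}{B\beta}\Big].
\end{equation}

\textbf{Summation.} The mean squared distance to $\uu$ starts at $\|\uu\|^2\le R^2$. Each of $\z_1,\dots,\z_{K-1}$ is centered and independent of the past, so it adds exactly $d\sigma^2$. A step followed by $t$ further steps has $m\le\lfloor t/\tau\rfloor$. Unrolling~\eqref{eq:recursion} gives
\[
\E\|\w_K'-\uu\|^2\le\gamma^{\T}q^KR^2+\sum_{t\ge0}(1-\gamma)\gamma^t\Big[\lfloor t/\tau\rfloor^2\delta^2+\frac{2\sigma_\ell}{B\beta}\Big]+d\sigma^2\sum_{m\ge1}q^m.
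\]
The right side is the bracket in~\eqref{eq:main}, because
\[
\sum_{t\ge0}(1-\gamma)\gamma^t\lfloor t/\tau\rfloor^2=(1-q)\sum_{m\ge0}m^2q^m=\frac{q(1+q)}{(1-q)^2}.
\]

\textbf{From distance to information.} The law $Q=\N(\uu,\sigma^2I)$ depends only on the retained data. Hence
\begin{equation}
\label{eq:information}
\I_K\stackrel{(a)}{\le}\I(\w_K';\w_K)\stackrel{(b)}{\le}\E\KL\big(\N(\w_K',\sigma^2I)\,\|\,Q\big)=\frac{\E\|\w_K'-\uu\|^2}{2\sigma^2},
\end{equation}
where (a) is data processing, and the two sides of (b) differ by $\KL(P_{\w_K}\|Q)\ge0$. This proves~\eqref{eq:main}.

\textbf{Comparison with~\eqref{eq:target}.} Under~\eqref{eq:conventions}, both $\gamma^{\T}R^2$ and $\delta^2$ are at most $\Delta^2/4$. So
\[
\I_K\le\frac{3q\Delta^2}{8(1-q)^2\sigma^2}+\frac{qd}{2(1-q)}+\frac{\sigma_\ell}{B\beta\sigma^2},
\]
which is the first inequality of Theorem~\ref{thm:informal}. Since $q<(1+\alpha)q<1$, the number $1/(1-q)$ is at most $1+1/\alpha$, and also at most $1/(1-(1+\alpha)q)$. The three terms are therefore at most $\frac3{16}$, $\frac18$ and $\frac18$ of the corresponding terms of $\Gamma_\alpha$.
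\end{proof}

\section{Additional Results}
\label{app:additional}

\subsection{An explicit constant, and arbitrary training length}

The gap $s_k$ depends on $\w_{k-1}$, and~\cite{mixed} takes for granted that one constant serves for all requests. We justify this here. We also cover the literal statement of Theorem~3 of~\cite{mixed}, which specifies neither $\sigma_\ell$ nor $\T$.

\begin{proposition}
\label{prop:constant}
Let $\kappa=\beta/\mu$, $A=\kappa(R^2+\kappa^2d\sigma^2)$ and $\sigma_\ell=2\beta\kappa A$, a value that does not depend on $n,b,K,B,\tau$ or $\T$.
\begin{enumerate}
\item[(i)] We have $\E s_k\le\sigma_\ell$ for $0\le k\le K$.
\item[(ii)] If $n_K\ge n/2$, then~\eqref{eq:target} holds with this $\sigma_\ell$ for every $\T\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $a$ be the largest value of $\E\|\x\|^2$ over the iterates of all runs, starting points included. It is finite, because there are finitely many affine steps with bounded coefficients and the noise is Gaussian.

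In training, \eqref{eq:quadratic} and $\hat\ell_i\ge0$ give $\E\|\g\|^2\le2\beta\,\E L_0(\x)$. In run $k\ge1$ we have $\nabla f_i(\x)=\nabla L_k(\w_{k-1})+H_i(\x-\w_{k-1})$ and $\|H_i-\frac{\beta+\mu}2I\|\le\frac{\beta-\mu}2$, so
\begin{equation}
\label{eq:variance}
\E\|\g-\nabla L_k(\x)\|^2\le\frac{(\beta-\mu)^2}{4B}\,\E\|\x-\w_{k-1}\|^2\le\frac{(\beta-\mu)^2a}{B}.
\end{equation}
In every run, then, $\E\|\g\|^2\le2\beta\,\E L_k(\x)+(\beta-\mu)^2a$. Insert this in line (a) of the proof of Lemma~\ref{lem:step}, with comparison point $0$. Since $L_k\ge0$ and $L_k(0)\le M$,
\[
\E\|\x^+\|^2\le\gamma\,\E\|\x\|^2+(1-\gamma)\big[R^2+(1-1/\kappa)^2a\big].
\]
Unrolling up to any iterate gives $a\le R^2+(1-1/\kappa)a+d\sigma^2/(1-q)$. As $1-q\ge\kappa^{-2}$, we obtain $a\le A$. By~\eqref{eq:radius}, every iterate now satisfies
\begin{equation}
\label{eq:gradients}
\E\max_i\|\nabla\hat\ell_i(\x)\|^2\le4\beta^2A.
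\end{equation}
For $k\ge1$, each $\tilde\ell_i$ vanishes at $0$, so~\eqref{eq:quadratic} gives $s_k\le\|\nabla L_k(\w_{k-1})\|^2/(2\mu)$. Hence $\E s_k\le2\beta\kappa A$. Also $s_0\le M\le2\beta\kappa A$.

(ii) We let the reference point follow gradient descent, as in stability arguments~\cite{hardt,mu}. Start at $\y=0$ and set $\y^+=\y-\eta\nabla L_K(\y)$ at each SGD step. After $t$ steps, $\y=(I-(I-\eta\nabla^2L_K)^t)\uu$, so $\|\y\|\le R$. For $k=K-m$, \eqref{eq:radius} gives $\|\nabla L_k(\y)-\nabla L_K(\y)\|\le4mb\beta R/n_K\le m\mu\Delta$. In run $k$, the conditional mean of $\x^+-\y^+$ is
\[
(I-\eta\nabla^2L_k)(\x-\y)-\eta\big(\nabla L_k(\y)-\nabla L_K(\y)\big),
\]
which has norm at most $\gamma\|\x-\y\|+(1-\gamma)m\Delta$. By~\eqref{eq:variance} and~\eqref{eq:gradients}, the expected conditional variance is at most $4\eta^2\beta^2A/B\le2(1-\gamma)\sigma_\ell/(B\beta)$.

By convexity of the square, \eqref{eq:recursion} therefore holds for $\x-\y$, with $\Delta$ in place of $\delta$. The initial distance is now zero, and $\y$ depends only on the retained data. The same summation and~\eqref{eq:information} give~\eqref{eq:main} without its first term and with $\Delta$ in place of $\delta$. Comparing term by term as before yields $\I_K\le\Gamma_\alpha$.
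\end{proof}

\subsection{What cannot be removed}

In both examples we take $d=b=\mu=\alpha=1$ and $\beta=2$, so that $\eta=1/4$, and we let $\tau$ be large.

\textbf{A lower bound on $n_K/n$ is needed.} Take $K=n-1$, $B=n^2$, $\sigma^2=1/n$ and $\ell_i(w)=(w-y_i)^2/2$. All labels are zero, except that the last sample to be forgotten has a uniform label $y=\pm1$. The Hessians are equal, so $s_k=0$ for $k\ge1$ and we may take $\sigma_\ell=M=1/2$.

Every step has the form $w\mapsto w/2+cy$ with $c\ge0$, and $c=1/8$ in run $K-1$. So $yw_K$ is at least $2^{-\tau}/8$ plus a centered Gaussian of variance at most $2/n$. As $n\to\infty$, the sign of $w_K$ recovers $y$ with probability tending to one, and $\I_K\to\log2$. Meanwhile $\Gamma_1\to6q/(1-2q)$, which is smaller than $\log 2$ for large $\tau$.

\textbf{The constant $\sigma_\ell$ must depend on $\sigma$.} Take $n=6$, $K=3$, $B=1$ and $\hat\ell_i(w)=h_iw^2/2$. The retained curvatures are $1,1,2$. The forgotten ones are, in order, $1,1,h$, with $h$ uniform on $\{1,2\}$. Then $w_0=0$ and $w_k=(1-c_k)w_{k-1}+z_k$. Here $c_k\in[0,2]$ results from $\tau$ steps of $c\mapsto(1-h_i/4)c+\bar h/4$ started at $0$, where $\bar h$ is the mean curvature in $\D_k$. The weights scale with $\sigma$, so $\I_3$ does not depend on $\sigma$.

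Let $p$ be the fraction of $\D_k$ with curvature $2$. The recursions for the first two moments of $c$ give $\E[(1-c_k)^2\mid h]\to p(1-p)/(7+5p)$ as $\tau\to\infty$. Hence $\E[w_3^2/\sigma^2\mid h]$ tends to $1+\frac1{39}(1+\frac1{44})$ if $h=1$, and to $1+\frac1{39}(1+\frac1{38})$ if $h=2$. The conditional fourth moments of $w_3/\sigma$ are at most $27$. By Cauchy--Schwarz the two conditional laws stay apart in total variation, so $\liminf_{\tau\to\infty}\I_3>0$ by Pinsker's inequality. If~\eqref{eq:target} held with $\sigma_\ell$ independent of $\sigma$, letting $\sigma\to\infty$ would give $\I_3\le6q/(1-2q)$. This tends to $0$ as $\tau\to\infty$, a contradiction.

\end{document}
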